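# A Communication Trichotomy for Cooperative Markov Games with Coupled Instantaneous Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that share hard safety constraints often have to act after only $R$ rounds of communication. We determine the value they lose relative to the full-state safe optimum, for every finite family of constraint types and every bounded-degree network. The games have local interactions, independent local randomness, and a local safe fallback. Each constraint family has a computable exponent $\alpha\in\{1,\tfrac12,0\}$. The worst-case loss is governed by the average $\alpha$-th power of the boundary-to-volume ratio in the best partition into clusters of diameter $R$. Once the interaction range exceeds a constant, our bounds match up to constant factors in value and in $R$ on planar, minor-free, and doubling networks, and up to logarithmic factors on all networks. On grids the loss is $\Theta(1/R)$, $\Theta(1/\sqrt R)$, or $\Theta(1)$, and no other rate occurs. With known constraints and unknown rewards and transitions, the corresponding minimax zero-violation regret over $K$ episodes is $\widetilde\Theta(\sqrt K+KR^{-\alpha})$. No weak-coupling or exact-implementability assumption is needed.

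## 1 Introduction

Interfering transmitters, vehicles in a queue, and robots holding a formation all face constraints on their joint action. They must also act before news from distant teammates arrives. Liu and Shi [1] prove zero-violation regret bounds for such teams, assuming that the communication budget can implement the exact full-state maximizer. They exhibit a path on which this assumption fails, and they ask what safe value and regret remain attainable without it.

Without hard constraints, one can cut the network into clusters, optimize each cluster, and give up the reward near the borders. With hard constraints, a mismatch at a border is a violation. Border agents cannot simply switch to a safe fallback, because the fallback is safe only when played as a whole. Which constraints allow clusters to be joined safely, and at what cost?

We answer this question in the worst case over rewards and dynamics. On a grid of any fixed dimension there are exactly three possibilities.

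| Exponent $\alpha$ | Examples | Loss with $R$ rounds | Rounds for loss $\varepsilon$ | Rounds for $\widetilde O(\sqrt K)$ regret |
|---|---|---|---|---|
| $1$ | Interference, capacity, ramp limits | $\Theta(1/R)$ | $\Theta(1/\varepsilon)$ | about $\sqrt K$ |
| $1/2$ | Consensus, channel assignment, linear equations | $\Theta(1/\sqrt R)$ | $\Theta(1/\varepsilon^2)$ | about $K$ |
| $0$ | Following a leader that can be blocked | $\Theta(1)$ | order of the diameter | order of the diameter |

Our first result is the classification itself. The exponent is $1$ when one safe action can be deformed gradually into any other. Otherwise it is $1/2$ when the fallback's response to a change of state can be transferred locally to every safe action. In the remaining case it is $0$. Each condition is a finite test on the constraint tables.

Our second result gives the loss on each network. Clusters fix their border actions in a virtual game and repair them locally during execution. This bounds the loss by a partition functional of the graph. A multiscale flow argument converts the same functional into a packing of long connected regions, on which we build matching hard games.

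Finally, the construction supports optimistic learning. Its regret is measured against the full-state optimum, and its statistical term depends only logarithmically on the number of agents.

## 2 Related Work

**Instantaneous safety and communication.** Single-agent learning with instantaneous constraints is studied in [2, 3]. Decentralized shields and communication contracts enforce multi-agent safety [4, 5]. The closest work is [1]. Its Proposition H.1 computes the safe value of one game, with equality constraints and all reward at one agent. We use its protocol model and all-state fallback, but assume local transitions and an averaged local reward.

**Localized policies.** Many guarantees for local policies rely on decay of correlations [6–8]. Zhang et al. [9] ask how large the gap to centralized control is, and bound it polynomially under weak interactions and entropy regularization. Hutchcroft, Rospuskova, and Tamuz [10] relate local coordination to network geometry. These works do not classify coupled hard constraints. Discarding cluster borders is a standard technique [11, 12], and we claim no novelty for it.

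**Constraint satisfaction.** Our condition for $\alpha=1$ is the dismantlability condition of [13–15], which characterizes when distant parts of two solutions can be glued. Our agreement gadget adapts their link structures. Mezei, Wrochna, and Živný [16] combine such interpolation with graph partitions to obtain centralized approximation schemes. Our transfer operations weaken the Mal'tsev identity $\mu(a,b,b)=a$ [17] to a connectivity requirement. The square-root lower bound uses random-field fluctuations in the spirit of Imry and Ma [18]. Boudier et al. [19] classify local optimization problems on directed cycles without inputs. To our knowledge, the boundary between exponents $1/2$ and $0$, the square-root law, and its converse on every network are new.

## 3 Problem Formulation

**Notation.** The graph $G$ on $[N]$ is connected, $N\ge2$, and its degrees are at most $\Delta\ge2$. Distances and diameters are measured in $G$. Fix an integer interaction range $D\ge1$. For $U\subseteq[N]$, write
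$$d(i,U)=\lceil \operatorname{dist}(i,U)/D\rceil,\qquad \mathcal N^t(U)=\{i:d(i,U)\le t\},$$
with $d(i,\emptyset)=\infty$. Let $\mathcal N_i=\mathcal N^1(\{i\})$ and $v_t=\max_i|\mathcal N^t(\{i\})|\le\Delta^{tD+1}$. The number of edges leaving $U$ is $e(U)$.

### 3.1 Local dynamics and hard safety

Each agent has a state in a finite set $\mathcal S$ and an action in a set $\mathcal A$ of size $q\ge2$. The horizon is $H$. Team rewards and transitions are
$$r_h(s,a)=\frac1N\sum_i r_{i,h}(s_{\mathcal N_i},a_{\mathcal N_i}),\qquad P_h(s'\mid s,a)=\prod_iP_{i,h}(s_i'\mid s_{\mathcal N_i},a_{\mathcal N_i}),$$
where $r_{i,h}\in[0,1]$. We call $(s_{\mathcal N_i},a_{\mathcal N_i})$ the *context* of agent $i$. The initial law $\rho$ is a product law unless stated otherwise.

A *table* is a nonempty relation on $\mathcal A$. A *template* is a set of tables of equal arity. It lists the tables that one constraint may present as the state varies. A *constraint family* $\Gamma$ is a finite set of templates, with arities at most $p\ge1$.

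In a $\Gamma$-game, each constraint $\ell$ at step $h$ has a scope $I_\ell$ of diameter at most $D$, a tuple $J_\ell$ of distinct agents of $I_\ell$, and a template $\mathcal T_\ell\in\Gamma$. It requires $g_{\ell,h}(s_{I_\ell},a_{J_\ell})\le0$, where
$$\{a_{J_\ell}:g_{\ell,h}(s_{I_\ell},a_{J_\ell})\le0\}\in\mathcal T_\ell\quad\text{for every }s_{I_\ell}.$$
A joint action is *safe* at $(h,s)$ if it satisfies all constraints of step $h$.

**Assumption 3.1 (Local fallback).** Known maps $b_{i,h}(s_{\mathcal N_i})$ form a safe joint action $b_h(s)$ at every step and every $s\in\mathcal S^N$.

All games below satisfy this assumption.

### 3.2 Round-limited protocols

Before each action, agents exchange messages of arbitrary size for $R\ge D$ synchronous rounds on $G$. Equivalently, each action is a function of the states within distance $R$. Let $V^\star_R$ be the largest expected return of such a protocol that is safe almost surely. Let $V^\star_{\rm full}$ be the optimum without the round limit. We study
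$$\operatorname{Loss}_\Gamma(G,R)=\sup_{\Gamma\text{-games on }G}\big(V^\star_{\rm full}-V^\star_R\big).$$

A learner chooses an $R$-round protocol $\Pi^k$ before episode $k$, using all earlier data. Its regret is $\operatorname{Reg}(K)=\sum_{k\le K}(V^\star_{\rm full}-V^{\Pi^k})$.

### 3.3 The exponent of a constraint family

Two operations $f,f':\mathcal A^2\to\mathcal A$ are *compatible* if, for every table $T$ of $\Gamma$ and all $a,b\in T$,
$$\prod_j\{f(a_j,b_j),\,f'(a_j,b_j)\}\subseteq T. \tag{1}$$
Thus each agent may apply either operation without endangering safety. Write $f\approx f'$ if a chain of compatible pairs joins them. The projections $\pi_1(a,b)=a$ and $\pi_2(a,b)=b$ are each compatible with themselves.

An operation $\mu:\mathcal A^3\to\mathcal A$ is a *transfer* if, for all tables $T,T'$ in a common template,
$$a,b\in T,\quad b'\in T'\quad\Longrightarrow\quad\big(\mu(a_j,b_j,b'_j)\big)_j\in T'. \tag{2}$$
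Its diagonal is $\mu^\circ(a,b)=\mu(a,b,b)$. The third projection is always a transfer, and its diagonal is $\pi_2$.

**Definition 3.2 (Exponent).**
$$\alpha(\Gamma)=\begin{cases}1,&\pi_2\approx\pi_1,\\ 1/2,&\pi_2\not\approx\pi_1,\text{ but }\mu^\circ\approx\pi_1\text{ for some transfer }\mu,\\ 0,&\text{otherwise.}\end{cases}$$
There are finitely many operations, so the exponent is computable.

### 3.4 Network geometry and examples

With the convention $0^0=0$, define
$$\Psi_\alpha(G,R)=\min_{\mathcal Q}\ \sum_{Q\in\mathcal Q}\frac{|Q|}{N}\left(\frac{e(Q)}{|Q|}\right)^{\alpha}, \tag{3}$$
where $\mathcal Q$ ranges over partitions of $[N]$ into clusters of diameter at most $R$. In particular, $\Psi_0(G,R)=\mathbf 1\{\operatorname{diam}G>R\}$.

Let $\nu=\nu(G)$ be the least integer with the following property. For every integer $t\ge1$, the vertices can be covered by sets of diameter at most $\nu t$, colored with $\nu$ colors, so that distinct sets of equal color are more than $t$ apart. Ball carving gives $\nu=O(\log N)$ for every graph [20]. The number $\nu$ is bounded on classes of finite Assouad–Nagata dimension. These include doubling graphs, such as grids of fixed dimension [21], and graphs excluding a fixed minor [22].

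Appendix E verifies the following examples.

1. Downward-closed tables and ramp limits $|a_1-a_2|\le\tau$ with $\tau\ge1$ have $\alpha=1$, under arbitrary state dependence.
2. State-independent tables have $\alpha\ge1/2$. The exponent is $1/2$ if they include $a_1=a_2$ or $a_1\ne a_2$.
3. Linear equations modulo $q$ with state-dependent right-hand sides have $\alpha=1/2$ if equality is among the tables.
4. The binary following rule $a_1\le a_2$, together with a state that can force $a_i=0$, has $\alpha=0$.
5. Binary packing constraints with forced stops have $\alpha=1$, and so do binary covering constraints. Their union has $\alpha=0$.

## 4 Safe Cluster Coordination and Learning

Suppose $\alpha>0$. Fix a transfer $\mu$ and a compatible chain $\mu^\circ=f_0,f_1,\dots,f_L=\pi_1$. If $\alpha=1$, take $\mu$ to be the third projection. Put $f_t=\pi_1$ for $L\le t\le\infty$, and let $\lambda=L+2$.

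### 4.1 Local repair

Fix a step, and let $s,s'$ agree outside $U$. For an action $a$ that is safe at $s$, define
$$\operatorname{Rep}_U(a;s\to s')_i=\begin{cases}\mu\big(a_i,b_i(s),b_i(s')\big),&d(i,U)\le1,\\ f_{d(i,U)-2}\big(a_i,b_i(s)\big),&d(i,U)\ge2.\end{cases} \tag{4}$$
The result is safe at $s'$ and equals $a_i$ wherever $d(i,U)\ge\lambda$ (Lemma A.1).

### 4.2 A virtual game with pinned borders

Fix a partition attaining (3) and a reference state $o\in\mathcal S$. The *border* $Z$ consists of the agents $i$ whose neighborhood $\mathcal N_i$ is not contained in their cluster. Define the shrinking interiors
$$\Lambda_h=\{i:d(i,Z)\ge h\lambda\},\qquad h=1,\dots,H+1.$$
The mask $\sigma_h(s)$ keeps $s$ on $\Lambda_h$ and replaces all other local states by $o$.

The *virtual game* has states $x\in\sigma_h(\mathcal S^N)$ at step $h$ and the original constraints. It pays only the rewards of agents in $\Lambda_{h+1}$, and it applies $\sigma_{h+1}$ after each transition. It starts from $\sigma_1(s)$ with $s\sim\rho$.

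Let $\mathcal Z_h$ be the set of restrictions to $Z$ of the actions that are safe at step $h$ in the all-$o$ state. A *pin* is a sequence $z\in\prod_h\mathcal Z_h$. Let $W_h^z$ be the optimal value function of the virtual game when its actions $u$ must also satisfy $u_Z=z_h$. Write $W^z(\rho)$ for the initial expected value.

**Algorithm 1: Pinned-cluster protocol**

1. **Pin.** If $\alpha=1$, let $z_h$ be the border fallback action in the all-$o$ state. Otherwise choose $z$ maximizing $W^z(\rho)$.
2. **Plan.** Solve the pinned virtual game separately in each cluster.
3. **Coordinate.** At step $h$, exchange states within each cluster and each neighborhood. Compute the planned action $u$ at $x=\sigma_h(s)$.
4. **Repair and act.** Execute $\operatorname{Rep}_{[N]\setminus\Lambda_h}(u;x\to s)$.

### 4.3 Optimistic learning

**Assumption 4.1 (Feedback).** The learner knows $\rho$, the scopes, and their templates. It observes all states and, for each agent, a reward in $[0,1]$ with conditional mean $r_{i,h}$. The sign of each entry of each $g_{\ell,h}$ is known, except for $n_g$ entries with $|g_{\ell,h}|\ge\gamma$ for a known $\gamma>0$. Each episode supplies a fresh measurement of these entries with $1$-sub-Gaussian noise, without executing them.

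This is a tabular form of the sensing model in [1, Appendix C.4]. Some such information is necessary [1, Proposition C.8].

The learner plays the fallback for $K_0=\lceil2\gamma^{-2}\log(2n_g/\delta)\rceil$ episodes, with $K_0=0$ if $n_g=0$. It then adopts the empirical signs. If they contradict the templates or the fallback, it keeps playing the fallback. Set
$$\kappa=Hv_{H\lambda},\qquad m=(|\mathcal S|q)^{v_1},\qquad \iota=|\mathcal S|+\log(4NHKm/\delta).$$
For a context of $(i,h)$ seen $n$ times, let $\beta_{i,h}=\min\{1,\sqrt{\iota/n}\}$, with $\beta_{i,h}=1$ if $n=0$. Each later episode runs Algorithm 1 with the empirical local kernels $\widehat P_{i,h}$ and the rewards $\widehat r_{i,h}+(1+\kappa)\beta_{i,h}$. Unseen contexts receive an arbitrary kernel and $\widehat r_{i,h}=0$.

## 5 Theoretical Guarantees

Let $\alpha=\alpha(\Gamma)$ and $D_0=12\Delta(\Delta+1)pq^4$.

**Theorem 5.1 (Safe value on every network).** *There are positive constants $C_1=C_1(\Gamma,\Delta,D,H)$ and $C_2=C_2(\Gamma,\Delta)$ such that, for every $G$ and $R\ge D$,*
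$$\operatorname{Loss}_\Gamma(G,R)\le C_1\Psi_\alpha(G,R). \tag{5}$$
*If $D\ge D_0$, then also*
$$\operatorname{Loss}_\Gamma(G,R)\ge\frac{C_2}{\nu}\,\Psi_\alpha(G,24\nu R). \tag{6}$$
*The lower bound uses binary local states. After subtracting $\delta$, it also applies to randomized protocols with violation probability at most $\delta$.*

*Proof sketch.* Repair translates between the real and virtual games, losing only the reward near borders. Pinning is free when $\alpha=1$. Otherwise a cluster $Q$ has $q^{O(He(Q))}$ possible pins, and the value of each fluctuates by $O(\sqrt{|Q|}/N)$. Choosing the pin in advance therefore costs $O(\sqrt{|Q|e(Q)}/N)$. Conversely, if $\pi_2\not\approx\pi_1$, the constraints can force a connected region to agree on one bit. If $\alpha=0$, a single local state can also forbid one value of that bit. The full proof is in Appendices A–C.

**Corollary 5.2 (Trichotomy).** *On a grid of fixed dimension and side $n$, if $D_0\le D\le R<(n-1)/(24\nu)$, then $\operatorname{Loss}_\Gamma(G,R)=\Theta(R^{-\alpha})$.*

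The middle regime depends on independence of the local states.

**Proposition 5.3 (Correlated initial states).** *Allow arbitrary $\rho$. If $\alpha=1$, Theorem 5.1 is unchanged. If $\alpha<1$, $D\ge D_0$, and $\operatorname{diam}G\ge6R$, the worst-case loss is at least $1/(2D_0)$.*

The proofs of these two statements are in Appendices E and C, respectively.

**Theorem 5.4 (Regret against the full-state optimum).** *Let $\alpha>0$ and suppose Assumption 4.1 holds. The learner of Section 4.3 has no violation with probability at least $1-\delta$, and*
$$\mathbb E\operatorname{Reg}(K)\le C_3\Big(K\Psi_\alpha(G,R)+\sqrt{K\log(NK/\delta)}\Big)+HK_0+\delta HK, \tag{7}$$
*where $C_3$ depends only on $\Gamma,\Delta,D,H,|\mathcal S|$.*

*Conversely, let $\alpha$ be arbitrary, $D\ge D_0$, and $K\ge q$. Every learner whose violation probability is at most $\delta$ on all games has, on some game with binary local states and known tables,*
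$$\mathbb E\operatorname{Reg}(K)\ge\max\Big\{\frac{\sqrt K}{16},\ K\Big(\frac{C_2}{\nu}\Psi_\alpha(G,24\nu R)-\delta\Big)\Big\}. \tag{8}$$

Take $\delta=1/K$, known tables, and the setting of Corollary 5.2. The minimax regret is then $\widetilde\Theta(\sqrt K+KR^{-\alpha})$, where the notation hides logarithms of $N$ and $K$. For $\alpha=0$, the fallback attains this order.

*Proof sketch.* Repair shows that one local state changes the optimal value by at most $\kappa/N$, whatever the cluster size. Local bonuses therefore suffice for optimism. The optimistic model is again a $\Gamma$-game, so the guarantee of Algorithm 1 applies to it. The full proof is in Appendix D.

## 6 Conclusion

The cost of limited communication separates into a property of the constraints and a property of the network. The constraints select one of three exponents, and the network supplies a boundary-to-volume ratio.

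The characterization concerns the worst case over games, so an individual game may lose less. The lower bounds need $D\ge D_0$. The constants in the upper bounds depend on neighborhood volumes, which are polynomial in $H$ on grids but can be exponential on other graphs. For $\alpha=1/2$, choosing the pin is a global offline optimization, and we do not claim that it is efficient.

Three questions are left open. Can the dependence on $\nu$ be removed from (6)? Which exponents occur for continuous actions? Which rates survive when messages have bounded size?

## References

[1] J. Liu and M. Shi. Zero-violation regret for cooperative Markov games with coupled instantaneous hard constraints. *NeurIPS*, 2026.

[2] S. Amani, C. Thrampoulidis, and L. Yang. Safe reinforcement learning with linear function approximation. *ICML*, 2021.

[3] M. Shi, Y. Liang, and N. Shroff. A near-optimal algorithm for safe reinforcement learning under instantaneous hard constraints. *ICML*, 2023.

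[4] D. Melcer, C. Amato, and S. Tripakis. Shield decentralization for safe multi-agent reinforcement learning. *NeurIPS*, 2022.

[5] O. Adalat, E. Hamel-De le Court, and F. Belardinelli. Contract-enabled communication for safe multi-agent reinforcement learning. arXiv:2612.00538, 2026.

[6] G. Qu, A. Wierman, and N. Li. Scalable reinforcement learning of localized policies for multi-agent networked systems. *L4DC*, 2020.

[7] D. Gamarnik, D. Goldberg, and T. Weber. Correlation decay in random decision networks. *Mathematics of Operations Research*, 2014.

[8] S. Chakraborty, A. K. Rege, C. Monteleoni, and L. Chen. A unified framework for locality in scalable MARL. arXiv:2602.16966, 2026.

[9] Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, and A. Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. arXiv:2211.17116, 2022.

[10] T. Hutchcroft, O. Rospuskova, and O. Tamuz. Local coordination and the geometry of social networks. Preprint.

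[11] B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 1994.

[12] A. Hassidim, J. Kelner, H. Nguyen, and K. Onak. Local graph partitions for approximation and testing. *FOCS*, 2009.

[13] G. Brightwell and P. Winkler. Gibbs measures and dismantlable graphs. *Journal of Combinatorial Theory, Series B*, 2000.

[14] B. Larose, C. Loten, and C. Tardif. A characterisation of first-order constraint satisfaction problems. *Logical Methods in Computer Science*, 2007.

[15] R. Briceño, A. Bulatov, V. Dalmau, and B. Larose. Dismantlability, connectedness, and mixing in relational structures. arXiv:1901.04398, 2019.

[16] B. Mezei, M. Wrochna, and S. Živný. PTAS for sparse general-valued CSPs. *LICS*, 2021. arXiv:2012.12607.

[17] A. Bulatov and V. Dalmau. A simple algorithm for Mal'tsev constraints. *SIAM Journal on Computing*, 2006.

[18] Y. Imry and S. Ma. Random-field instability of the ordered state of continuous symmetry. *Physical Review Letters*, 1975.

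[19] T. Boudier, F. Kuhn, A. Modanese, R. Stimpert, and J. Suomela. Classification of local optimization problems in directed cycles. arXiv:2602.13046, 2026.

[20] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 1993.

[21] U. Lang and T. Schlichenmaier. Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. *International Mathematics Research Notices*, 2005.

[22] M. Ostrovskii and D. Rosenthal. Metric dimensions of minor excluded graphs and minor exclusion in groups. *International Journal of Algebra and Computation*, 2015.

[23] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[24] I. Osband and B. Van Roy. Near-optimal reinforcement learning in factored MDPs. *NeurIPS*, 2014.

## A Proof of the Upper Bound in Theorem 5.1

If $\alpha=0$, use the full-state policy when $\operatorname{diam}G\le R$ and the fallback otherwise. This proves (5) with $C_1=H$. Assume from now on that $\alpha>0$.

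Let $V_h^\star$ and $\overline V_h$ be the optimal full-state value functions of the real game and the unpinned virtual game. Both satisfy the Bellman recursion over safe actions.

**Lemma A.1 (Repair).** *The action (4) is safe at $s'$, and it equals $a_i$ whenever $d(i,U)\ge\lambda$.*

*Proof.* If $d(i,U)\ge2$, then $\mathcal N_i$ misses $U$, so $b_i(s)=b_i(s')$. The two formulas in (4) therefore agree when $d(i,U)=2$. Within one scope, the values $d(i,U)$ differ by at most one.

If a scope contains an agent with $d(i,U)\le1$, all its agents follow the first formula, and (2) gives safety. Otherwise the scope misses $U$ and has the same table at $s$ and $s'$. Its agents apply at most two consecutive operations $f_t,f_{t+1}$ to the safe actions $a$ and $b(s)$, and (1) gives safety. The last claim holds because $f_t=\pi_1$ for $t\ge L$. ∎

**Lemma A.2 (Reduction to clusters).** *Let $\eta=1-|\Lambda_{H+1}|/N$.*

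1. *At every virtual state of step $h$, the restrictions of safe actions to $Z$ form exactly $\mathcal Z_h$.*
2. *The pinned game is a product of cluster MDPs. Hence $W_h^z(x)=\sum_QW^z_{h,Q}(x_Q)$, and $W^z_{h,Q}$ depends only on the coordinates of $z$ in $Q\cap Z$.*
3. *Algorithm 1 is safe, uses at most $R$ rounds, and has value at least $W^z(\rho)$.*
4. *$V^\star_{\rm full}\le\overline V_1(\rho)+H\eta$.*

*Proof.* Two virtual states differ only on $\Lambda_h$, and $d(i,\Lambda_h)\ge\lambda$ for $i\in Z$. Repair between them therefore preserves the actions on $Z$. This proves part 1.

A scope containing an agent $i\notin Z$ lies in $\mathcal N_i$, hence in one cluster. Every other scope lies in $Z$. There all virtual states equal $o$, and the pin satisfies the constraint. The pinned safe set is thus a product over clusters, and it is nonempty by part 1. Rewards and transitions of agents in $\Lambda_{h+1}$ depend only on their own cluster. This proves part 2.

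Now let $x=\sigma_h(s)$ and $U=[N]\setminus\Lambda_h$. If $i\in\Lambda_{h+1}$ and $j\in\mathcal N_i$, then $d(j,Z)\ge(h+1)\lambda-1$. Every agent of $U$ has $d(\cdot,Z)\le h\lambda-1$, so $d(j,U)\ge\lambda$. Consequently,
$$\text{repair between }s\text{ and }x\text{, in either direction, preserves the context of every }i\in\Lambda_{h+1}. \tag{9}$$

Algorithm 1 is safe by Lemma A.1. Agent $i$ needs only the states in its cluster and in $\mathcal N_i$, so $R$ rounds suffice. By (9), the masked real trajectory follows the pinned virtual process and earns all its rewards. The remaining rewards are nonnegative, which proves part 3.

For part 4, repair an optimal real action from $s$ to $x$. By (9), backward induction gives $V_h^\star(s)\le\overline V_h(\sigma_h(s))+(H-h+1)\eta$. ∎

**Lemma A.3 (Sensitivity).** *Changing one local state changes each of $V_h^\star$, $W_h^z$, and $W^z_{h,Q}$ by at most $\kappa/N$.*

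*Proof.* We show by backward induction that states agreeing outside $U$ have values differing by at most
$$\frac1N\sum_{j=1}^{H-h+1}|\mathcal N^{j\lambda}(U)|.$$
Take an optimal action at one state and repair it to the other. In the virtual game we may take $U\subseteq\Lambda_h$, so the pin is preserved. Contexts differ only on $\mathcal N^\lambda(U)$. The rewards thus differ by at most $|\mathcal N^\lambda(U)|/N$, and the next states can be coupled to agree outside $\mathcal N^\lambda(U)$. Apply the induction hypothesis, and then exchange the two states.

For a singleton $U$ the bound is at most $\kappa/N$. A single change affects only one summand $W^z_{h,Q}$, so the bound holds for the summands too. ∎

**Lemma A.4 (Cost of pinning).** *If $\alpha=1$, the pin of Algorithm 1 satisfies $W^z_h=\overline V_h$ for all $h$. If $\alpha=1/2$, it satisfies $W^z(\rho)\ge\overline V_1(\rho)-(H+1)\xi$, where*
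$$\xi=\frac\kappa N\sum_Q\sqrt{\tfrac12H\,|Q|\,|Q\cap Z|\log q}.$$

*Proof.* Let $\alpha=1$, and let $u$ be safe at a virtual state $x$. The action $\operatorname{Rep}_Z(u;x\to x)$ is safe. Since $\mu$ is the third projection, it equals $b(x)$ on $Z$. This is the chosen pin, because $x$ equals $o$ on $\mathcal N^1(Z)$. The contexts in $\Lambda_{h+1}$ are unchanged, so pinning loses nothing.

Let $\alpha=1/2$, and let $X$ be a random virtual state of step $h$ with independent coordinates. By Lemma A.3 and the bounded-differences inequality [23], $W^z_{h,Q}(X_Q)$ is sub-Gaussian with variance proxy $|Q|\kappa^2/(4N^2)$. As $z$ varies, there are at most $q^{H|Q\cap Z|}$ such variables. The sub-Gaussian maximal inequality gives
$$\begin{aligned}\mathbb E\max_zW_h^z(X)&\le\max_z\mathbb EW_h^z(X)+\sum_Q\mathbb E\max_z\big(W^z_{h,Q}(X_Q)-\mathbb EW^z_{h,Q}(X_Q)\big)\\&\le\max_z\mathbb EW_h^z(X)+\xi.\end{aligned} \tag{10}$$

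We claim that $\overline V_h(x)\le\max_zW_h^z(x)+(H-h+1)\xi$. This holds at $h=H+1$. For the induction step, let $u$ be optimal for $\overline V_h(x)$, with virtual reward $\bar r$ and next state $X$. The coordinates of $X$ are independent. The induction hypothesis and (10) give
$$\overline V_h(x)\le\bar r+\max_z\mathbb EW^z_{h+1}(X)+(H-h+1)\xi.$$
The maximum involves only $z_{h+1},\dots,z_H$. By Lemma A.2(1), we may also set $z_h=u_Z$. The first two terms are then at most $W_h^z(x)$, which proves the claim. Applying (10) once more, to the initial state, proves the lemma. ∎

*Proof of (5).* Each agent of $Q\cap Z$ is within distance $D$ of the inner endpoint of an edge leaving $Q$. Hence $|Q\cap Z|\le v_1e(Q)$ and
$$\eta\le v_{(H+1)\lambda}\,v_1\,\frac1N\sum_Qe(Q).$$
Moreover $e(Q)\le\sqrt{\Delta|Q|e(Q)}$. Lemmas A.2(4) and A.4 now give, for both positive exponents,
$$V^\star_{\rm full}-W^z(\rho)\le C_1\Psi_\alpha(G,R). \tag{11}$$
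Lemma A.2(3) completes the proof. For $\alpha=1$, no property of $\rho$ was used. ∎

## B From Partitions to Long Connected Regions

**Lemma B.1 (Packing).** *Let $\alpha\in\{1,\frac12\}$ and let $t\ge1$ be an integer. There is a family $\mathcal B$ of connected vertex sets, possibly with repetitions, with the following properties. Each set contains two vertices at distance at least $t$, each vertex lies in at most $6\Delta$ sets, and*
$$\sum_{B\in\mathcal B}|B|^{1-\alpha}\ge\frac{N\,\Psi_\alpha(G,4\nu t)}{36\Delta\sqrt{2\Delta}\,\nu}.$$

*Proof.* If $\operatorname{diam}G\le4\nu t$, take the empty family. Assume otherwise.

**A base partition.** Take a $\nu$-colored cover at scale $2t$. Each set $Y$ of the cover has diameter at most $2\nu t$, so some vertex is at distance $t$ from it. Menger's theorem gives a set $Y'$ with
$$Y\subseteq Y'\subseteq\{v:\operatorname{dist}(v,Y)<t\}$$
and edge-disjoint paths from $Y$ to distance $t$, one through each edge leaving $Y'$. Stop each path when it first reaches distance $t$. Call these *escape paths*, and give them the color of $Y$. Sets of equal color have disjoint $t$-neighborhoods. A vertex therefore lies on at most $\Delta$ escape paths of each color.

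Order the cover and assign each vertex to the first $Y'$ containing it. The resulting partition $\mathcal Q_0$ has diameters at most $4\nu t$. Each edge between its clusters leaves some $Y'$, so it has its own escape path. There are thus at least $N\Psi_1(G,4\nu t)/2$ escape paths. Those of the most frequent color prove the case $\alpha=1$.

For $\alpha=1/2$, let $\Omega\ne\emptyset$ be the set of endpoints of edges between clusters of $\mathcal Q_0$. Assign to each vertex of $\Omega$ the escape path of one such incident edge. Each path is assigned at most twice.

**Flows at all scales.** Repeat a depth-first tour of a spanning tree to obtain a walk $w_0,\dots,w_{2^J-1}$ with $2(N-1)\le2^J<4(N-1)$. It visits every vertex between $1$ and $2\Delta$ times, and it traverses each edge at most four times.

For $0\le j\le J$, form a network with unit capacities. It contains the edges of $G$ and an arc from each vertex of $\Omega$ to a sink. It also contains an arc from a source to $w_x$ for each position $x$ divisible by $2^j$. Let $\varphi_j$ be its maximum flow value, so that $\varphi_J=1$. Put $\varphi_{J+1}=0$ and
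$$\Phi=\sum_{j=0}^J2^{j/2}\varphi_j.$$

**The cuts give a partition.** Let $X_j\subseteq[N]$ be the sink side of a minimum cut, with $X_J=[N]$. Then
$$\#\{x:2^j\mid x,\ w_x\in X_j\}+e(X_j)+|\Omega\setminus X_j|=\varphi_j.$$
Divide the walk into blocks of length $2^j$. A block meeting $X_j$ either starts in $X_j$ or crosses its boundary. Hence $|X_j|\le4\cdot2^j\varphi_j$.

The *level* of a vertex is the least $j$ such that it belongs to $X_{j'}$ for all $j'\ge j$. Refine $\mathcal Q_0$ by level. Let $N_j$ and $E_j$ be the sums of $|Q|$ and $e(Q)$ over the refined clusters of level $j$. Then $N_j\le4\cdot2^j\varphi_j$ and $E_0\le4\Delta\varphi_0$.

Consider an edge from a vertex $v$ of level $j\ge1$ to a vertex $u$ in another refined cluster. Note that $v\notin X_{j-1}$.

- If $u$ has lower level, the edge crosses the boundary of $X_{j-1}$.
- If $u$ has level $j'+1>j$, the edge crosses the boundary of $X_{j'}$.
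- If $u$ has level $j$, then $v\in\Omega\setminus X_{j-1}$.

Therefore $E_j\le\Delta\sum_{j'\ge j-1}\varphi_{j'}$. Summing a geometric series gives $\sum_{j\ge1}2^{j/2}E_j\le5\Delta\Phi$. By Cauchy–Schwarz within each level,
$$N\Psi_{1/2}(G,4\nu t)\le\sum_j\sqrt{N_jE_j}\le\frac12\sum_j\big(2^{-j/2}N_j+2^{j/2}E_j\big)\le6\Delta\Phi. \tag{12}$$

**The flows give regions.** Compute integral maximum flows for $j=J,J-1,\dots,0$, each by augmenting the previous one. A simple augmenting path never returns to the source, so saturated source arcs stay saturated. *Mark* a position when its arc becomes saturated. Stage $j$ adds $\varphi_j-\varphi_{j+1}$ marks, all divisible by $2^j$.

The marks divide the walk into intervals, each beginning with a mark. Track the sum of the square roots of their lengths. The first mark is position $0$ and contributes $2^{J/2}$. A later mark, added at stage $j$, splits an interval into two parts of length at least $2^j$. Since $\sqrt x+\sqrt y-\sqrt{x+y}$ increases in both variables, the sum grows by at least $(2-\sqrt2)2^{j/2}$. Its final value is at least
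$$(2-\sqrt2)\sum_j2^{j/2}(\varphi_j-\varphi_{j+1})\ge\frac{2-\sqrt2}{2+\sqrt2}\,\Phi\ge\frac\Phi6. \tag{13}$$
The first inequality uses $\sum_{j'\le j}2^{j'/2}\le(2+\sqrt2)2^{j/2}$.

The final flow contains edge-disjoint paths from the marks to distinct vertices of $\Omega$. For each mark, let $B$ be the union of its interval, its flow path, and the escape path assigned to the end of that flow path. This set is connected and contains two vertices at distance at least $t$. Its size is at least the interval length divided by $2\Delta$.

Color $B$ by its escape path, and keep the color with the largest $\sum\sqrt{|B|}$. A vertex lies in at most $2\Delta$ intervals, $\Delta+1$ flow paths, and $2\Delta$ assigned escape paths of that color. The overlap is thus at most $6\Delta$. Finally, (13) gives $\sum_B\sqrt{|B|}\ge\Phi/(6\sqrt{2\Delta}\,\nu)$, and (12) completes the proof. ∎

## C Proofs of the Lower Bound in Theorem 5.1 and Proposition 5.3

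All games in this appendix have $\mathcal S=\{-1,+1\}$, with rewards and constraints only at step one. Unspecified states are constant and unspecified rewards are zero.

We bound the *credited reward*, which is the reward on safe episodes and zero on the others. The bounds hold for every $R$-round protocol, even with shared randomness independent of the state. The expected team reward exceeds the expected credited team reward by at most the violation probability. This gives the last statement of Theorem 5.1. Reward totals below are sums over agents, before division by $N$.

### C.1 Cells

Let $\mathcal B$ be a family of connected regions with overlap at most $6\Delta$, each containing two vertices at distance at least $6R$. Put $M=6\Delta pq^4$, so that $D_0=2(\Delta+1)M$. Every region has more than $M$ vertices.

Split each region into connected pieces with sizes in $[M,(\Delta+1)M]$. To do so, root a spanning tree and repeatedly remove a minimal descendant subtree with at least $M$ vertices. Such a subtree has at most $\Delta M$ vertices. Attach the final remainder to the last piece.

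Any $j$ pieces cover at least $jM/(6\Delta)=jpq^4$ vertices. By Hall's theorem, we can choose $pq^4$ agents in each piece so that all the chosen sets are disjoint. Call these sets *cells*, and select a *leader* in each.

Two cells of one region are adjacent if an edge joins their pieces. This adjacency graph is connected, and the union of two adjacent cells has diameter less than $D_0\le D$. Region $B$ has $n_B\ge2|B|/D_0$ cells.

A cell *sees* the agents within distance $R$ of its members. Each piece has diameter less than $R/2$. Let $c',c''$ be the cells of the pieces containing the two distant vertices of $B$. These two cells see disjoint sets.

### C.2 Exponent one

Take $\mathcal B$ from Lemma B.1 with $\alpha=1$ and $t=6R$, and impose no constraints. In each region choose a simple path of cells $c'=c_0,\dots,c_n=c''$. Let $y_j=+1$ if the leader of $c_j$ plays a fixed action, and $y_j=-1$ otherwise. For $j\ge1$, this leader has an independent fair state $\epsilon_j$ and earns $\mathbf 1\{y_j=\epsilon_jy_{j-1}\}$.

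A full-state controller earns every reward, and doing so requires $y_0y_n=\prod_j\epsilon_j$. Consecutive leaders are at most $R$ apart. Some leader is therefore at distance in $(2R,3R]$ from the first distant vertex, and neither end cell sees it. The required identity fails with probability $1/2$. The loss is at least $|\mathcal B|/(2N)$, which proves (6) for $\alpha=1$.

### C.3 An agreement gadget

Label the agents of each cell by triples in $\mathcal A^3$, using every triple $pq$ times. Given a joint action, let $\mu_c(x)$ be the least action, in a fixed order, played by at least $p$ agents of cell $c$ with label $x$. It exists by the pigeonhole principle. Put $y_c=+1$ if $\mu_c^\circ\approx\pi_1$, and $y_c=-1$ otherwise.

Impose the following state-independent constraints. For every two adjacent cells, every table $T$, and all $a,b\in T$, impose $T$ on each tuple of distinct agents of these cells whose $j$th member has label $(a_j,b_j,b_j)$. They have two properties.

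- **Feasibility.** They hold if every agent plays the first coordinate of its label, and then $\mu_c^\circ=\pi_1$. They also hold if every agent plays the second coordinate, and then $\mu_c^\circ=\pi_2$.
- **Agreement.** Whenever they hold, $y_c$ is constant on each region.

To prove agreement, fix two adjacent cells and $a,b\in T$. For each coordinate $j$, let $c(j)$ be either cell. At least $p$ agents of $c(j)$ with label $(a_j,b_j,b_j)$ play $\mu^\circ_{c(j)}(a_j,b_j)$. We can choose distinct such agents for all coordinates. They form a constrained tuple, so their actions lie in $T$. This is condition (1) for the two diagonals.

### C.4 Exponent one half

Take $\mathcal B$ from Lemma B.1 with $\alpha=1/2$ and $t=6R$, and impose the gadget. The fallback plays second coordinates. The leader of cell $c$ has an independent fair state $\epsilon_c$ and earns $(1+\epsilon_cy_c)/2$.

Since $\pi_2\not\approx\pi_1$, both signs are feasible in each region, independently of the other regions. The full-state total in $B$ is therefore
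$$\frac{n_B}2+\frac12\mathbb E\Big|\sum_c\epsilon_c\Big|\ge\frac{n_B}2+\sqrt{\frac{n_B}{12}},$$
by Hölder's inequality and $\mathbb E(\sum_c\epsilon_c)^4\le3n_B^2$.

Let $S'$ be the sum of the signs of $B$ that $c'$ does not see. Let $S''$ be the sum of its other signs, none of which $c''$ sees. The quantity
$$\tfrac12\big(n_B+y_{c'}S'+y_{c''}S''\big)$$
is always nonnegative. By agreement, it equals the region's total on safe episodes. Its expectation is $n_B/2$ by independence. The loss is thus at least $N^{-1}\sum_B\sqrt{|B|/(6D_0)}$, which proves (6) for $\alpha=1/2$.

### C.5 Exponent zero

We may assume $\operatorname{diam}G\ge6R$, since otherwise the right side of (6) vanishes. Use the single region $[N]$, with $n$ cells, and impose the gadget. The leader of $c''$ has a fair state $X$.

Add constraints with scope $c''$. For all tables $T,T'$ in a common template, all $a,b\in T$, and all $b'\in T'$, constrain each tuple of distinct agents of $c''$ with labels $(a_j,b_j,b_j')$. Its table is $T$ if $X=+1$ and $T'$ if $X=-1$.

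The fallback plays second coordinates, except that $c''$ plays third coordinates when $X=-1$. This rule is local and satisfies the added constraints. It also satisfies the gadget, which involves only labels whose last two coordinates agree.

If $X=+1$, playing first coordinates is safe and gives $y\equiv+1$. If $X=-1$, the distinct-agent argument of Section C.3 shows that every safe action makes $\mu_{c''}$ a transfer. Since $\alpha=0$, it follows that $y_{c''}=-1$, and hence $y\equiv-1$.

Let the leader of $c$ earn $1$ if $y_c=+1$ and $1/2$ otherwise. The expected full-state total is $3n/4$. The credited total is at most
$$n\,\mathbf 1\{y_{c'}=+1,\ X=+1\}+\tfrac n2\,\mathbf 1\{y_{c'}=-1\}.$$
Its expectation is $n/2$, because $c'$ does not see $X$. The loss is at least $n/(4N)\ge1/(2D_0)$. This completes the proof of Theorem 5.1. ∎

### C.6 Correlated initial states

For $\alpha=1$, Appendix A did not use the product form of $\rho$, and the lower-bound game remains available.

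For $\alpha<1$, impose the gadget on the region $[N]$, with $n$ cells. One end cell, say $c'$, fails to see $n'\ge n/2$ leaders. Give these leaders a common fair state $X$ and rewards $(1+Xy_c)/2$. The full-state total is $n'$. The credited total is at most $n'(1+Xy_{c'})/2$, whose expectation is $n'/2$. The loss is at least $n/(4N)\ge1/(2D_0)$. ∎

## D Proof of Theorem 5.4 (Regret)

The upper bound follows the standard optimism argument for factored MDPs [24]. Lemma A.3 removes the polynomial dependence on $N$ and on the cluster size.

**Confidence and safety.** Each empirical sign is wrong with probability at most $e^{-K_0\gamma^2/2}\le\delta/(2n_g)$. When all signs are correct, Lemma A.2(3) makes every episode safe.

Each pair $(i,h)$ has at most $m$ contexts. Apply Hoeffding's inequality to the reward and to every subset of $\mathcal S$, for each context and each sample count up to $K$. With probability at least $1-\delta/2$, all estimates satisfy
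$$|\widehat r_{i,h}-r_{i,h}|\le\beta_{i,h},\qquad \operatorname{TV}(\widehat P_{i,h},P_{i,h})\le\beta_{i,h}. \tag{14}$$
Fix an episode $k>K_0$ at whose start the signs are correct and (14) holds.

**Optimism.** Suppose that changing one coordinate changes a function $F$ by at most $\theta/N$. Replacing the factors of the transition law one at a time gives
$$|(\widehat P_h-P_h)F|\le\frac\theta N\sum_i\beta_{i,h}, \tag{15}$$
where the sum may be restricted to the coordinates on which $F$ depends. Use tildes for the optimistic game. By Lemma A.3 and (15), its bonus covers both the reward error and the transition error for $V^\star_{h+1}$. Backward induction gives $\widetilde V^\star_h\ge V_h^\star$.

The optimistic local rewards lie in $[0,2+\kappa]$. After rescaling, (11) yields
$$V^\star_{\rm full}\le\widetilde W^z(\rho)+(2+\kappa)C_1\Psi_\alpha(G,R). \tag{16}$$

**Estimation error.** By Lemma A.3, one coordinate changes $\widetilde W_h^z$ by at most $(2+\kappa)\kappa/N$. Each optimistic local reward exceeds the true one by at most $(2+\kappa)\beta_{i,h}$. By (9), real and virtual contexts coincide on $\Lambda_{h+1}$ along the executed trajectory. Telescoping the Bellman equation of $\widetilde W^z$ along this trajectory and using (15) gives
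$$\widetilde W^z(\rho)-V^{\Pi^k}\le(2+\kappa)(1+\kappa)\,\mathbb E_{\Pi^k}\Big[\frac1N\sum_{h,i}\beta_{i,h}\Big]. \tag{17}$$

A context visited $n\ge1$ times accumulates width at most $1+2\sqrt{\iota n}\le3\sqrt{\iota n}$. By Cauchy–Schwarz, each pair $(i,h)$ accumulates at most $3\sqrt{\iota mK}$. Sum (16) and (17) over episodes and take expectations. The initial episodes cost at most $HK_0$, and the failure events cost at most $\delta HK$. This proves (7).

**Lower bounds.** Repeat the game of Appendix C. Its fresh state is independent of the training history, so each episode loses at least the right side of (6) minus $\delta$ in expectation.

For the other term, impose no constraints and give each agent its own $q$-armed Bernoulli bandit at step one. Choose the best arms independently and uniformly. For a fixed agent, all other bandits can be simulated as internal randomness. The proof of [1, Theorem D.1] shows that, for $K\ge q$ and a suitable gap, regret averaged over the best arm is at least $\sqrt{qK}/(16\sqrt2)\ge\sqrt K/16$. Averaging over agents proves (8). ∎

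## E Grids and Examples

*Proof of Corollary 5.2.* Let the dimension be $k$. Boxes of side $\lfloor R/k\rfloor+1$ have diameter at most $R$ and satisfy $\sum_Qe(Q)\le2k^2N/R$. Jensen's inequality gives $\Psi_\alpha(G,R)\le(2k^2/R)^\alpha$.

Conversely, let $Q$ have diameter at most $R'=24\nu R<n-1$. A line in the first coordinate direction that meets $Q$ contains at most $R'+1$ of its vertices, and it contains an edge leaving $Q$. Hence $e(Q)\ge|Q|/(R'+1)$ and $\Psi_\alpha(G,R')\ge(R'+1)^{-\alpha}$. Apply Theorem 5.1. ∎

*Verification of the examples in Section 3.4.* Let $\mathcal A=\{0,\dots,q-1\}$.

1. The operations $\min(a,t)$ and $\min(a,t+1)$ are compatible for downward-closed tables and ramp limits. They connect $\pi_1$ to the constant zero. The same argument applies to $\pi_2$.
2. For one-table templates, the first projection is a transfer. Let $f$ be compatible with $\pi_1$. The equality table forces $f(x,y)=x$. The disequality table forces $f(x,y)\ne x'$ for every $x'\ne x$. In either case $f=\pi_1$, so $\pi_2\not\approx\pi_1$.
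3. The operation $a-b+b'$ is a transfer with diagonal $\pi_1$. The equality table again isolates $\pi_1$.
4. Apply (1) to the tuples $(x,x)$ and $(y,y)$ of the order table. Compatible operations must coincide. For the template $\{\{0,1\},\{0\}\}$, condition (2) forces $\mu(1,0,0)=0$. Hence no transfer has diagonal $\pi_1$.
5. Each family separately has exponent one, by example 1 and its mirror image. The tuples $(x,1-x)$ and $(y,1-y)$ satisfy both $a_1+a_2\le1$ and $a_1+a_2\ge1$. Compatibility of $f$ with $\pi_1$ therefore forces $f(x,y)+(1-x)=1$, so $\pi_1$ is isolated. The forced stop excludes diagonal $\pi_1$, as in example 4. ∎
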